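# Rényi Divergences Order Pure-DP and Noisy SGD Compositions up to a Bounded Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

One composition of private algorithms is at least as private as another when its trade-off function is larger everywhere. A necessary condition is that its Rényi divergences, which add under composition, are no larger at any positive order in either direction. We prove that this condition is sufficient up to an overhead that does not grow with the number of steps. If every step of both compositions is $b$-differentially private with $b\le1$, the overhead is a single $Cb$-differentially private step, where $C$ is an absolute constant.

For mechanisms with finite Rényi divergences of all orders, we find a tail condition on a mechanism $h$ that is necessary and sufficient for the following law. For every $f$ whose Rényi divergences have a finite supremal ratio $\kappa$ to those of $h$, covering $n$ runs of $f$ takes $\kappa n+O(1)$ runs of $h$. The condition holds for all pure-DP mechanisms and for noisy stochastic gradient descent. When the privacy losses are non-lattice and $\kappa$ is not approached at infinite order, we also compute the constant term. The main tool is an Edgeworth expansion of the difference of two privacy curves, which needs no Cramér condition.

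## 1 Introduction

A sensitive dataset is rarely used once, and the same task can usually be split into private steps in many ways. One may take many small steps or a few large ones, change the noise distribution, or change the sampling rate. Choosing among such designs, or checking a design against a budget, leads to the following question.

> *When is one composition at least as private as another, and how much is lost by deciding this from quantities that add under composition?*

The framework of $f$-differential privacy ($f$-DP) [DRS22] makes the question precise. A composition is described by a trade-off function $F=f_1\otimes\cdots\otimes f_n$, and it is at least as private as $H$ when $F\ge H$ pointwise. The product is hard to analyze, and the central limit theorem of [DRS22] replaces it by a Gaussian curve. Zheng, Dong, Long and Su [ZDLS20] refined this approximation by an Edgeworth expansion in the cumulants of the privacy loss, and proposed comparing algorithms through two summary parameters. Later work gave finite-sample error bounds [WGZ+22], saddle-point approximations [AGA+23] and numerical methods [GLW21]. These results evaluate a privacy curve up to an error. They do not say which relations between cumulants force $F\ge H$ at every type I error.

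The cumulant generating function carries the same information as the Rényi divergences tracked by the moments accountant [ACG+16, Mir17]. If $F\ge H$, then every Rényi divergence of $F$ is at most that of $H$. The converse fails [DRS22, ZDW22]. Even the optimal conversion from Rényi bounds to a trade-off function is lossy [RGC+26], and zero-concentrated and Gaussian DP are equivalent only up to constant factors [CPA26].

The closest earlier result is due to Mu, Pomatto, Strack and Tamuz [MPST21]. They treat two fixed experiments $f,h$ with bounded privacy loss. If the extreme values of the two losses differ, then strictly ordered Rényi divergences give $f^{\otimes n}\ge h^{\otimes n}$ for all large $n$. Without that genericity assumption, this can fail. They deduce that the least $m=N(n)$ with $f^{\otimes n}\ge h^{\otimes m}$ is $\kappa n+o(n)$, where $\kappa$ is the supremum of the ratios of Rényi divergences. Related first-order results appear in [Jen19, FFHT23].

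We show that the loss is bounded, although the privacy loss itself fluctuates on the scale $\sqrt n$.

- **Pure-DP steps (Theorem 1).** For any two compositions of $b$-DP steps with $b\le B$, ordered Rényi divergences imply ordered trade-off functions after one extra $C(B)b$-DP step. The steps may all differ, and neither strictness nor genericity is required.
- **Unbounded privacy loss (Theorems 2 and 3).** A fixed overhead also suffices for compositions drawn from finite families with finite Rényi divergences, under a tail condition on the reference family. In particular $N(n)=\kappa n+O(1)$ whenever $\kappa<\infty$. The tail condition is necessary for this law, and noisy stochastic gradient descent (SGD) satisfies it.
- **The constant term (Theorem 4).** If in addition the losses are non-lattice and $\kappa$ is not approached at infinite order, then $N(n)=\lceil\kappa n+\gamma^*+o(1)\rceil$ with an explicit $\gamma^*$.

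We do not give numerical values for the constants in Theorems 1–3.

Section 2 fixes notation. Section 3 proves the comparison theorems, and Section 4 studies $N(n)$. Section 5 treats the Laplace mechanism and noisy SGD. Three auxiliary lemmas are proved in the appendices.

## 2 Preliminaries on $f$-Differential Privacy

**Trade-off function.** For distributions $P,Q$, the trade-off function $f=T(P,Q)$ maps $\alpha$ to the least type II error of a level-$\alpha$ test of $P$ against $Q$. It need not be symmetric. We write $f^{-1}=T(Q,P)$, $\mathrm{Id}=T(P,P)$ and $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$.

Throughout, $P$ and $Q$ are mutually absolutely continuous, and the privacy loss $L=\log(dQ/dP)$ satisfies
$$K_f(\lambda):=\log\mathbb E_Pe^{\lambda L}<\infty\qquad\text{for all }\lambda\in\mathbb R .$$
We call $f$ *$b$-DP* if $|L|\le b$. This is equivalent to $f\ge f_{b,0}$, where $f_{b,0}$ is the trade-off function of randomized response.

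**Duality to $(\varepsilon,\delta)$-DP.** The privacy curve of $f$ is $\delta_f(\varepsilon)=\mathbb E_P(e^L-e^\varepsilon)_+$. By convex conjugacy, $f\ge h$ if and only if $\delta_f\le\delta_h$ on $\mathbb R$.

**Composition.** The product $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$ is monotone in each factor. An adaptive composition of $f_i$-DP algorithms is $f_1\otimes\cdots\otimes f_n$-DP [DRS22].

**Rényi curve.** The convex function $K_f$ vanishes at $0$ and $1$. Define
$$R_f(\lambda)=\frac{K_f(\lambda)}{\lambda(\lambda-1)},\qquad\lambda\in\mathbb R,$$
extended by continuity. In terms of Rényi divergences, $R_f(\lambda)$ equals $D_\lambda(Q\|P)/\lambda$ for $\lambda>0$ and $D_{1-\lambda}(P\|Q)/(1-\lambda)$ for $\lambda<1$. We have $R_{f\otimes h}=R_f+R_h$, and $R_f>0$ unless $f=\mathrm{Id}$. By Blackwell's theorem [Bla53] and data processing,
$$f\ge h\quad\Longrightarrow\quad R_f\le R_h\ \text{ on }\mathbb R. \tag{1}$$
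The curve $R_f$ belongs to the trade-off function $f$ and includes the orders below one. A Rényi-DP bound for an algorithm is not a substitute for it.

## 3 Edgeworth Comparison

Our first result reverses (1) at the cost of one step.

**Theorem 1.** *For every $B>0$ there is a constant $C$ with the following property. Let $0<b\le B$, and let $F=f_1\otimes\cdots\otimes f_n$ and $H=h_1\otimes\cdots\otimes h_m$ have $b$-DP factors. If $R_F\le R_H$ on $\mathbb R$, then*
$$F\ge H\otimes f_{Cb,0}.$$
*In particular, $\delta_F(\varepsilon+Cb)\le\delta_H(\varepsilon)$ for every $\varepsilon\in\mathbb R$.*

The order $b$ is optimal (Section 5.1). For unbounded losses we need a condition on the reference mechanisms. It involves the Chernoff bound used by the moments accountant,
$$\bar\delta_h(\varepsilon)=\inf_{\lambda\ge1}e^{K_h(\lambda)-(\lambda-1)\varepsilon}.$$

**Definition 1.** A trade-off function $h$ *recovers its Chernoff bound* if there is an integer $j\ge1$ such that $\delta_{h^{\otimes j}}(\varepsilon)\ge\bar\delta_h(\varepsilon)$ for all large $\varepsilon$, and the same holds for $h^{-1}$.

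Every $b$-DP function has this property, since $\bar\delta_h(\varepsilon)=0$ for $\varepsilon>b$.

**Theorem 2.** *Let $\mathcal F,\mathcal H$ be finite families of trade-off functions with finite Rényi curves, and let every member of $\mathcal H$ recover its Chernoff bound. There is a fixed composition $Z$ of members of $\mathcal H$ such that*
$$R_F\le R_H\ \text{ on }\mathbb R\quad\Longrightarrow\quad F\ge H\otimes Z$$
*for all compositions $F$ of members of $\mathcal F$ and $H$ of members of $\mathcal H$, with arbitrary repetitions.*

The proof interpolates between the cumulant generating functions of $F$ and $H$. The inversion formula for a privacy curve has two poles, and differentiating along the interpolation cancels both. The derivative then has an Edgeworth expansion whose leading term is the Rényi gap. Its correction terms are only as large as the contribution of one step, so a fixed number of extra steps outweighs them.

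### 3.1 Technical Details

**Normalization.** Fix a scale $b>0$ and put $\beta=b/2$. Let $\nu_f$ be the image of the finite measure $\sqrt{dP\,dQ}$ under $X=L/b$. Composition convolves these measures. Set
$$M_f(\zeta)=\int e^{\zeta X}d\nu_f,\qquad k_f=\log M_f,\qquad r_f(\zeta)=\frac{k_f(\zeta)}{\zeta^2-\beta^2},\qquad V_f=r_f(0).$$
Then $M_f$ is entire, $M_f(\pm\beta)=1$, and $r_f(t)=b^{-2}R_f(\frac12+\frac tb)$. We call the additive quantity $V_f$ the *size* of $f$.

With $S(y)=\sinh(\beta y)/\beta$, define
$$D_f(x)=b^{-1}e^{-\beta x}\delta_f(bx)=\int S(X-x)_+\,d\nu_f\ \ge\ \int(X-x)_+\,d\nu_f .$$
Thus $F\ge H$ means $D_F\le D_H$. The Laplace transform of $S_+$ is $1/(\zeta^2-\beta^2)$, so for $t>\beta$,
$$D_f(x)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=t}\frac{M_f(\zeta)e^{-\zeta x}}{\zeta^2-\beta^2}\,d\zeta. \tag{2}$$
Inversion formulas of this kind also underlie [ZDW22, AGA+23].

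Inverting $f$ reflects $\nu_f$, and $D_f(x)-D_{f^{-1}}(-x)=-S(x)$ for every $f$. Hence $D_F(x)\le D_H(x)$ is equivalent to $D_{F^{-1}}(-x)\le D_{H^{-1}}(-x)$. We refer to this as *reflection*.

Let $\mathbb P_t$ be the tilted law $e^{tX}\nu_F/M_F(t)$, and let $\varphi_{F,t}(y)=M_F(t+iy)/M_F(t)$ be its characteristic function. For a composition $F$, the losses $X_i$ of its factors are independent under $\mathbb P_t$. With independent copies $X_i'$, put
$$w_F(t)=\sum_i\mathbb E_t\min\{(X_i-X_i')^2,1\}\ \le\ 2k_F''(t).$$

**The two settings.** Let $u$ be the symmetric $b$-DP trade-off function for which $\nu_u$ has constant density $\beta/(2\sinh\beta)$ on $[-1,1]$. We use $u$ to remove lattice effects.

- *Setting I (Theorem 1).* All $b$-DP functions are *steps*, and all are *reference steps*. Put $h_*=u$. Constants may depend on $B$.
- *Setting II (Theorem 2).* Take $b=1$. Delete $\mathrm{Id}$ from both families; the theorem is trivial if this empties $\mathcal H$. Delete each member of $\mathcal F$ that occurs in no pair with $R_F\le R_H$. Then add $u$ to $\mathcal H$. The *steps* are the members of $\mathcal F\cup\mathcal H$, the *reference steps* are those of $\mathcal H$, and $h_*=\bigotimes_{h\in\mathcal H}h$. Constants may depend on the families. Every step $f$ now satisfies $r_f\le Cr_{h_*}$.

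Adding $u$ is harmless. If $h\ne\mathrm{Id}$ and $i$ is large, then $h^{\otimes i}$ admits a test with both errors at most $1/(1+e)$. Convexity then gives $h^{\otimes i}\le f_{1,0}\le u$.

Write $\ell=k_{h_*}$. The positive constants $c,C$ may change from line to line. The next three lemmas are proved in Appendices A–C.

**Lemma 1 (bounded tilts).** *For each $\tau>0$ there are $c,C,\eta_0>0$ such that every composition $F$ of steps has the following properties. The functions $k_F,r_F$ are analytic on $\Omega=\{|\operatorname{Re}\zeta|<\tau+1,\ |\operatorname{Im}\zeta|<\eta_0\}$, and $|r_F|\le CV_F$ there. For real $|t|\le\tau$, we have $r_F(t)\ge cV_F$ and $w_F(t)\ge cV_F$.*

By Cauchy's estimates, the first four derivatives of $k_F$ and $r_F$ are $O(V_F)$ when $|\operatorname{Re}\zeta|\le\tau$ and $|\operatorname{Im}\zeta|\le\eta_0/2$. Also $k_F''\ge cV_F$ on $[-\tau,\tau]$.

**Lemma 2 (high frequencies).** *There is an absolute constant $C$ such that, for every composition $F$ and all real $t,a$,*
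$$\int_a^{a+1}|\varphi_{F,t}(y)|^{1/2}\,dy\le C(1+w_F(t))^{-1/2}.$$

For $t\ge\beta+1$ we have $|(t+iy)^2-\beta^2|\ge1+y^2$. So (2) and Lemma 2 give
$$D_F(x)\le C(1+w_F(t))^{-1/2}e^{k_F(t)-tx}. \tag{3}$$

**Lemma 3 (large tilts).** *There are constants $t_\circ\ge\beta+1$ and $C$, a power $Z_0$ of $h_*$, and a continuous function $z$ on $[t_\circ,\infty)$ such that the following hold for $t\ge t_\circ$.*

1. *$\ell(t)\ge t/2\ge1$.*
2. *$w_F(t)\ge e^{-C\ell(t)}k_F(t)$ for every composition $F$ of steps.*
3. *For every composition $H$ of reference steps, and $x=k_H'(t)+z(t)$,*
$$D_{H\otimes Z_0}(x)\ge(1+V_H)^{-1/2}e^{k_H(t)-tx-C\ell(t)}.$$

*In Setting I one can take $Z_0=\mathrm{Id}$ and $z\equiv-11$.*

Inverting all steps gives a setting of the same kind. We take $t_\circ$ and $Z_0$ large enough to serve for both.

**Proposition 1 (tails).** *There is a constant $C_1$ with the following property. Let $F$ be a composition of steps and $H$ a composition of reference steps. If $t'\ge t_\circ$ and $k_H-k_F\ge C_1\ell$ on $[t',\infty)$, then $D_F(x)\le D_{H\otimes Z_0}(x)$ for all $x\ge k_H'(t')+z(t')$.*

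*Proof.* Put $x(t)=k_H'(t)+z(t)$. Suppose first that $x=x(t)$ for some $t\ge t'$, and let $\Delta=k_H(t)-k_F(t)$. By (3) and Lemma 3,
$$\frac{D_F(x)}{D_{H\otimes Z_0}(x)}\le e^{C\ell(t)-\Delta}\left(\frac{1+V_H}{1+w_F(t)}\right)^{1/2}.$$
Lemma 1 gives $k_H(t)\ge k_H(t_\circ)\ge cV_H$. If $\Delta\ge k_H(t)/2$, then $e^{-\Delta/2}\sqrt{1+V_H}\le C$. Otherwise $k_F(t)\ge cV_H$, and so $w_F(t)\ge e^{-C\ell(t)}V_H$. In both cases the ratio is at most $e^{C\ell(t)-\Delta/2}$, which is at most $1$ when $C_1$ is large.

By continuity, the only other possibility is that $x>x(t)$ for all $t\ge t'$. Privacy curves are at most $1$, so Lemma 3 shows that $k_H(t)-(t-\beta)x(t)-C\ell(t)$ is bounded above in $t$. For $C_1>C$, it follows that $k_F(t)-tx\to-\infty$ as $t\to\infty$. Then $D_F(x)=0$ by (3). ∎

### 3.2 Error Analysis

Fix $\tau\ge\beta+2$. In this subsection $F$ and $H$ are compositions of steps whose sizes lie within a fixed constant factor of a number $V$. Constants may depend on $\tau$ and on that factor, and $V$ is assumed larger than such a constant.

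Suppose that both $k_F'(t)=x$ and $k_H'(t)=x$ have solutions in $[-\tau,\tau]$. For $0\le\theta\le1$, let $k_\theta=(1-\theta)k_F+\theta k_H$, and let $t_\theta\in[-\tau,\tau]$ solve $k_\theta'(t_\theta)=x$. Define
$$v_\theta=k_\theta''(t_\theta)\asymp V,\qquad A_\theta=e^{k_\theta(t_\theta)-t_\theta x},\qquad g=r_H-r_F.$$
Differentiation gives
$$\frac{dt_\theta}{d\theta}=\frac{(k_F'-k_H')(t_\theta)}{v_\theta}=O(1),\qquad\frac{d\log A_\theta}{d\theta}=(t_\theta^2-\beta^2)\,g(t_\theta). \tag{4}$$

**Proposition 2 (Edgeworth expansion of a difference).** *There is a constant $\eta>0$ such that*
$$D_H(x)-D_F(x)=\int_0^1\frac{A_\theta\Psi_\theta}{\sqrt{2\pi v_\theta}}\,d\theta+E_H-E_F. \tag{5}$$
*Here, with all functions evaluated at $t_\theta$,*
$$\Psi_\theta=\bigl(1+O(V^{-1})\bigr)g-\frac{g''}{2v_\theta}+\frac{g'k_\theta'''}{2v_\theta^2}+O(V^{-1/2}),$$
*and*
$$|E_F|\le A_0\int_{|y|\ge\eta}\frac{|\varphi_{F,t_0}(y)|}{y^2}\,dy,\qquad|E_H|\le A_1\int_{|y|\ge\eta}\frac{|\varphi_{H,t_1}(y)|}{y^2}\,dy .$$

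*Proof.* Let $\phi_\theta(y)=\exp\{k_\theta(t_\theta+iy)-k_\theta(t_\theta)-iyx\}$. By Lemma 1 the exponent is $-v_\theta y^2/2+k_\theta'''(t_\theta)(iy)^3/6+O(Vy^4)$. Choose $\eta<\eta_0/2$ so that the last two terms together have modulus at most $v_\theta y^2/4$ for $|y|\le\eta$. In that range,
$$\phi_\theta(y)=e^{-v_\theta y^2/2}\Bigl(1+\tfrac16k_\theta'''(t_\theta)(iy)^3\Bigr)+O\bigl((Vy^4+V^2y^6)e^{-v_\theta y^2/4}\bigr). \tag{6}$$

Let $\Gamma_\theta$ be the polygonal path through $t_\theta-i\eta$, $\tau-i\eta$, $\tau+i\eta$ and $t_\theta+i\eta$. Put
$$J(\theta)=\frac1{2\pi i}\int_{\Gamma_\theta}\frac{e^{k_\theta(\zeta)-\zeta x}}{\zeta^2-\beta^2}\,d\zeta .$$
The function $M_F$ is entire and bounded on vertical strips. So the line in (2) can be deformed into $\Gamma_0$ together with the two vertical rays starting at $t_0\pm i\eta$, and no pole is crossed. Thus $D_F(x)=J(0)+E_F$, where $E_F$ is the contribution of the rays. Likewise $D_H(x)=J(1)+E_H$. The stated bounds on $E_F,E_H$ follow from $|\zeta^2-\beta^2|\ge(\operatorname{Im}\zeta)^2$.

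Now differentiate $J$. By (4) and (6), the moving endpoints contribute $O(A_\theta e^{-cV})$. Since $\partial_\theta k_\theta=(\zeta^2-\beta^2)g$, the differentiated integrand is analytic on $\Omega$. We may therefore straighten the path, which gives
$$J'(\theta)=\frac{A_\theta}{2\pi}\int_{-\eta}^{\eta}g(t_\theta+iy)\,\phi_\theta(y)\,dy+O(A_\theta e^{-cV}).$$
Insert (6) and $g(t_\theta+iy)=g+iyg'-\frac12y^2g''+O(V|y|^3)$. After division by $\sqrt{2\pi/v_\theta}$, the integrals of $1$, $iy$ and $y^2$ against $\phi_\theta$ are, respectively,
$$1+O(V^{-1}),\qquad\frac{k_\theta'''}{2v_\theta^2}+O(V^{-3/2}),\qquad\frac1{v_\theta}+O(V^{-2}).$$
The integral of $|y|^3|\phi_\theta|$, normalized in the same way, is $O(V^{-3/2})$. Since $g',g''=O(V)$, integrating over $\theta$ proves (5). ∎

The expansion yields a sign criterion. By (4),
$$\max_\theta A_\theta\le\int_0^1\Bigl(A_\theta+\Bigl|\frac{dA_\theta}{d\theta}\Bigr|\Bigr)d\theta\le C\int_0^1A_\theta\bigl(1+|g(t_\theta)|\bigr)d\theta .$$
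Therefore
$$\Psi_\theta\ge c\bigl(1+|g(t_\theta)|\bigr)\text{ for all }\theta\quad\Longrightarrow\quad\int_0^1\frac{A_\theta\Psi_\theta}{\sqrt{2\pi v_\theta}}\,d\theta\ge\frac{c'}{\sqrt V}\max_\theta A_\theta, \tag{7}$$
and the same implication holds for $-\Psi_\theta$. Both correction terms in $\Psi_\theta$ are $O(1)$. So there is a constant $C_2$ such that the hypothesis of (7) holds whenever $g(t_\theta)\ge C_2$ for all $\theta$.

It remains to treat thresholds $x$ at which the saddle point of $F$ leaves $[-\tau,\tau]$.

**Lemma 4.** *Suppose that $r_F\le r_H$ on $[-\tau,\tau]$ and $k_H'(-\tau+2)\le x\le k_H'(\tau-2)$. If $x\notin[k_F'(-\tau),k_F'(\tau)]$, then $D_F(x)\le D_H(x)$.*

*Proof.* By reflection, assume $x>k_F'(\tau)$. Let $\sigma^2=\max_{|t|\le\tau}k_H''(t)=O(V)$ and $x'=x+2\sigma+1$. Since $k_H''\ge cV$, we have $x'\le k_H'(\tau-1)$.

If $x'\ge k_H'(\beta)$, choose $t\in[\beta,\tau-1]$ with $k_H'(t)=x'$. Chebyshev's inequality gives $\mathbb P_t(1\le X-x\le4\sigma+1)\ge3/4$, and hence
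$$D_H(x)\ge e^{k_H(t)-tx-C\sqrt V}.$$
If $x'<k_H'(\beta)$, the same bound holds with $t=\beta$, because $e^{\beta x}D_H(x)$ is nonincreasing in $x$.

On the other hand, $k_F'(s)-x\le-cV(\tau-s)$ for $s\in[t,\tau]$. So (3) gives
$$D_F(x)\le Ce^{k_F(\tau)-\tau x}\le Ce^{k_F(t)-tx-cV}\le Ce^{k_H(t)-tx-cV}.$$
The claim follows because $V$ is large. ∎

### 3.3 Proof of Theorems 1 and 2

Put $\tau=t_\circ+3$, $H^+=H\otimes h_*^{\otimes d}$ and $V=V_{H^+}\ge cd$. The integer $d$ is a large constant chosen last, and no other constant depends on it. We show that $D_F\le D_{H^+\otimes Z_0}$.

We have $k_{H^+}-k_F\ge d\ell$ on $[t_\circ,\infty)$. For large $d$ we also have $k_{H^+}'(t_\circ)+z(t_\circ)\le k_{H^+}'(\tau-2)$, since $k_{H^+}''\ge cV$. Proposition 1 and reflection therefore leave only the range
$$k_{H^+}'(-\tau+2)\le x\le k_{H^+}'(\tau-2).$$

In this range we first enlarge $F$ so that its size is comparable to $V$. Let
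$$d'=\Bigl\lfloor\tfrac12\min_{|t|\le\tau}\frac{r_{H^+}(t)-r_F(t)}{r_u(t)}\Bigr\rfloor\ge\lfloor d/2\rfloor,\qquad F^+=F\otimes u^{\otimes d'}.$$
Then $D_F\le D_{F^+}$, and $g=r_{H^+}-r_{F^+}\ge dr_u/2\ge cd$ on $[-\tau,\tau]$. At a point attaining the minimum, $2r_{F^+}\ge r_{F^+}+r_u\ge r_{H^+}/2$. Lemma 1 gives $cV\le V_{F^+}\le V$, so Section 3.2 applies to $F^+$ and $H^+$.

By Lemma 4 we may assume that both saddle points lie in $[-\tau,\tau]$. For large $d$ we have $g\ge C_2$. By (7), the integral in (5) is then at least $c'V^{-1/2}\max_\theta A_\theta$.

The tilted law of $u$ has density proportional to $e^{tx}$ on $[-1,1]$. Hence $|\varphi_{u,t}(y)|\le q$ for a constant $q<1$, whenever $|t|\le\tau$ and $|y|\ge\eta$. Both $F^+$ and $H^+$ contain at least $\lfloor d/2\rfloor$ copies of $u$. Write $|\varphi|=|\varphi|^{1/2}|\varphi|^{1/2}$, bound one factor using these copies, and apply Lemma 2 to the other. This gives
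$$|E_{F^+}|+|E_{H^+}|\le Cq^{\lfloor d/2\rfloor/2}\,V^{-1/2}\max_\theta A_\theta .$$
For large $d$ the integral dominates, so $D_{F^+}(x)\le D_{H^+}(x)\le D_{H^+\otimes Z_0}(x)$.

We have proved $F\ge H\otimes h_*^{\otimes d}\otimes Z_0$. In Setting II, replacing each $u$ by a power of an original member of $\mathcal H$ gives Theorem 2. In Setting I the overhead is $u^{\otimes d}\ge f_{db,0}$. It adds at most $db$ to the privacy loss, so $\delta_F(\varepsilon+db)\le\delta_H(\varepsilon)$. ∎

## 4 A Two-Parameter Exchange Law

For $f,h\ne\mathrm{Id}$, define
$$N(n)=\inf\{m:f^{\otimes n}\ge h^{\otimes m}\},\qquad\kappa=\sup_{\lambda\in\mathbb R}\frac{R_f(\lambda)}{R_h(\lambda)}.$$
Thus $N(n)$ is the exact cost of $n$ runs of $f$, measured in runs of $h$. We describe it by a rate $\kappa$ and an offset $\gamma^*$.

**Theorem 3.** *Let $h\ne\mathrm{Id}$ have a finite Rényi curve.*

1. *If $h$ recovers its Chernoff bound, then for every $f$ with $\kappa<\infty$ there is a constant $C(f,h)$ such that $\kappa n\le N(n)\le\kappa n+C(f,h)$ for all $n$.*
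2. *Otherwise, there is an $f$ with $\kappa<\infty$ and $N(1)=\infty$.*

In the first case, $R_f\le R_h$ holds if and only if $f^{\otimes n}\ge h^{\otimes(n+C)}$ for some integer $C$ and all $n$.

*Proof.* In part 1, the lower bound follows from (1). The upper bound is Theorem 2 with $F=f^{\otimes n}$ and $H=h^{\otimes\lceil\kappa n\rceil}$.

For part 2, by reflection we may assume that the condition fails for $h$ itself. The function $\bar\delta_h$ decays faster than every exponential. So we can choose $0\le\varepsilon_1<\varepsilon_2<\cdots$ with
$$\delta_{h^{\otimes j}}(\varepsilon_j)<\bar\delta_h(\varepsilon_j)\le2^{-j-2}e^{-j\varepsilon_j}.$$
Let $Q$ put mass $2\bar\delta_h(\varepsilon_j)$ at $L=\varepsilon_j+1$ for each $j$. Put the remaining mass, which is at least $1/2$, at the point $L=-a<0$ for which $\mathbb E_Qe^{-L}=1$. Let $P=e^{-L}Q$ and $f=T(P,Q)$. Then
$$\delta_f(\varepsilon_j)\ge2(1-e^{-1})\bar\delta_h(\varepsilon_j)>\delta_{h^{\otimes j}}(\varepsilon_j)$$
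for every $j$, so $N(1)=\infty$.

For $s\ge1$, bound $\bar\delta_h(\varepsilon_j)e^{s\varepsilon_j}$ by $e^{K_h(1+s)}$ when $j\le s$, and by $2^{-j}$ when $j>s$. This gives
$$e^{K_f(1+s)}\le1+2e^s\bigl(se^{K_h(1+s)}+1\bigr).$$
Also $K_f(-s)\le as$. Since $K_h$ grows at least linearly in both directions, $\kappa<\infty$. ∎

We next identify the offset, which is an analogue of the deficiency of Hodges and Lehmann [HL70]. For a maximizer $\lambda$ of $R_f/R_h$, put
$$\gamma(\lambda)=\begin{cases}\dfrac1{2K_h(\lambda)}\log\dfrac{\kappa K_h''(\lambda)}{K_f''(\lambda)},&\lambda\notin\{0,1\},\\[3mm]\dfrac{(\kappa R_h-R_f)''(\lambda)}{2K_f''(\lambda)R_h(\lambda)},&\lambda\in\{0,1\}.\end{cases}$$
At a maximizer, $\kappa R_h-R_f$ attains its minimum value $0$. Hence
$$\kappa K_h''(\lambda)-K_f''(\lambda)=\lambda(\lambda-1)(\kappa R_h-R_f)''(\lambda), \tag{8}$$
which shows that $\gamma(\lambda)\ge0$.

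**Theorem 4.** *Let $f,h$ have finite Rényi curves and non-lattice privacy losses, and let $h$ recover its Chernoff bound. Assume that $\limsup_{|\lambda|\to\infty}R_f(\lambda)/R_h(\lambda)<\kappa$. Let $\gamma^*$ be the largest value of $\gamma(\lambda)$ over the maximizers of $R_f/R_h$. Then, for every $\xi>0$ and all large $n$, the inequality $f^{\otimes n}\ge h^{\otimes m}$ holds if $m\ge\kappa n+\gamma^*+\xi$ and fails if $m\le\kappa n+\gamma^*-\xi$. That is,*
$$N(n)=\lceil\kappa n+\gamma^*+o(1)\rceil .$$

*Proof.* The ratio $R_f/R_h$ is analytic and nonconstant, so under the assumption its maximizers form a finite nonempty set. We work in Setting II, where $t=\lambda-\frac12$, with $F=f^{\otimes n}$, $H=h^{\otimes m}$ and $V=n$.

By monotonicity in $m$ and compactness, it suffices to consider sequences along which $\gamma_n=m-\kappa n$ tends to a limit $\gamma$. We must show that $F\ge H$ eventually holds if $\gamma>\gamma^*$, and eventually fails if $\gamma<\gamma^*$. Write
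$$g=ng_0+\gamma_nr_h,\qquad g_0=\kappa r_h-r_f\ge0.$$

*Step 1: high frequencies are negligible.* Since the loss is non-lattice, $|\varphi_{f,t}(y)|$ stays bounded away from $1$ for $|t|\le\tau$ and $\eta\le|y|\le Y$. By Lemma 2, the range $|y|>Y$ contributes $O(A_0/(Y\sqrt n))$ to $E_F$. As $Y$ is arbitrary, $E_F=o(A_0/\sqrt n)$. Likewise $E_H=o(A_1/\sqrt n)$. Both estimates are uniform over saddle points in $[-\tau,\tau]$.

*Step 2: the sign near a maximizer.* Let $\lambda^*=t^*+\frac12$ be a maximizer. Let $x=x_n$ be such that $t_\theta\to t^*$ uniformly in $\theta$.

Suppose that $t^*\ne\pm\frac12$. Move the line in (2) to the saddle point. The residues collected are the same for $F$ and $H$. By (6) and Step 1,
$$D_H(x)-D_F(x)=\frac1{(t^{*2}-\frac14)\sqrt{2\pi n}}\left[\frac{(1+o(1))A_1}{\sqrt{\kappa k_h''(t^*)}}-\frac{(1+o(1))A_0}{\sqrt{k_f''(t^*)}}\right].$$
Computing $\log(A_1/A_0)$ from (4), we see that this has the sign of
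$$(1+o(1))\int_0^1ng_0(t_\theta)\,d\theta+\bigl(\gamma-\gamma(\lambda^*)\bigr)r_h(t^*)+o(1).$$

Suppose instead that $t^*=\pm\frac12$. Then $v_\theta/n\to k_f''(t^*)$ by (8). Also $g'(t_\theta)/n\to0$ and $g''(t_\theta)/n\to g_0''(t^*)$. Proposition 2 gives
$$\Psi_\theta=(1+o(1))\,ng_0(t_\theta)+\bigl(\gamma-\gamma(\lambda^*)\bigr)r_h(t^*)+o(1),$$
and we apply (7) and Step 1.

In both cases, the following statements hold for large $n$.

- (a) If $\gamma>\gamma(\lambda^*)$, then $D_H(x_n)>D_F(x_n)$.
- (b) If $\gamma<\gamma(\lambda^*)$ and $ng_0(t_\theta)\to0$ uniformly, then $D_H(x_n)<D_F(x_n)$.

*Step 3: failure when $\gamma<\gamma^*$.* Choose $\lambda^*$ with $\gamma(\lambda^*)=\gamma^*$, take $\tau>|t^*|$, and let $x_n=nk_f'(t^*)$. Since $k_f'(t^*)=\kappa k_h'(t^*)$, we have $t_\theta=t^*+O(1/n)$. Thus $ng_0(t_\theta)=O(1/n)$, and (b) applies.

*Step 4: success when $\gamma>\gamma^*$.* Suppose that $D_F(x_n)>D_H(x_n)$ along a subsequence. Choose $t'\ge t_\circ$ and $\kappa'<\kappa$ such that $k_f\le\kappa'k_h$ for $|t|\ge t'$. Choose $i$ with $Z_0\ge h^{\otimes i}$, and let $H'=h^{\otimes(m-i)}$. Then $D_{H'\otimes Z_0}\le D_H$.

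On $[t',\infty)$ we have $\ell=k_h+k_u\le Ck_h$, and so $k_{H'}-k_F\ge cn\ell$. With $\tau=t'+3$, Proposition 1 and reflection place $x_n$ in $[k_H'(-\tau+2),k_H'(\tau-2)]$ for large $n$. Since $\gamma>0$, Lemma 4 then places both saddle points in $[-\tau,\tau]$.

By (7) and Step 1, there is a $\theta_n$ with $g(t_{\theta_n})<C_2$. Along a further subsequence, $t_{\theta_n}$ therefore tends to a zero $t^*$ of $g_0$. It follows that $x_n/n\to k_f'(t^*)=\kappa k_h'(t^*)$. Since $k_\theta''\ge cn$, we get $t_\theta\to t^*$ uniformly in $\theta$. This contradicts (a). ∎

## 5 Examples

### 5.1 Randomized Response and Laplace Noise

**The overhead in Theorem 1 has the right order.** Let $b\le1$, $F=f_{b,0}$ and $H=f_{b/\sqrt2,0}^{\otimes2}$. The quantity $R_{f_{a,0}}(\frac12+t)/a^2$ is the slope of the concave function $y\mapsto\log\cosh\sqrt y$ between $a^2/4$ and $a^2t^2$. It is therefore nonincreasing in $a$, and so $R_F\le R_H$.

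However, $\delta_F(0)=\tanh(b/2)$ and $\delta_H(0)=\tanh(b/(2\sqrt2))$. Composing with $f_{a,0}$ raises $\delta(0)$ by at most $a/2$. Hence $F\ge H\otimes f_{a,0}$ forces $a\ge b/5$.

**A closed form for the Laplace mechanism.** Let $f=T(\mathrm{Lap}(0,1),\mathrm{Lap}(a,1))$ with $a>0$ fixed, and take $b=1$. Then
$$M_f(\zeta)=e^{-a/2}\Bigl(\cosh a\zeta+\frac{\sinh a\zeta}{2\zeta}\Bigr).$$
If $M_f(\zeta)=0$, then $\psi(y)=\sinh\zeta y$ satisfies $\psi''=\zeta^2\psi$, $\psi(0)=0$ and $\psi'(a)=-\psi(a)/2$. Integrating against $\bar\psi$ over $[0,a]$ shows that $\zeta^2<0$. By Hadamard's factorization, $k_f(t)$ is then strictly concave in $t^2$. So $R_f$ has its unique maximum at $\lambda=\frac12$, and it tends to $0$ at infinity.

Apply Theorem 4 with $h=G_s$, which recovers its Chernoff bound by Section 5.2, and let $s\downarrow0$ after $n\to\infty$. The least $\mu_n$ with $f^{\otimes n}\ge G_{\mu_n}$ satisfies
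$$\mu_n^2=n\rho_a+4\log\frac{v_a}{\rho_a}+o(1),\qquad\rho_a=4a-8\log\Bigl(1+\frac a2\Bigr),\qquad v_a=\frac{a^2+a^3/6}{1+a/2}.$$
For $a=1$, the slope is about $0.7563$ and the offset is about $0.1121$.

### 5.2 Privacy Guarantees for Noisy SGD

One step of noisy SGD with sampling rate $p$ and noise scale $\sigma$ is described by $h_{p,\sigma}=pG_{1/\sigma}+(1-p)\mathrm{Id}$ [BDLS20]. We check that $h=h_{p,\sigma}$ recovers its Chernoff bound.

Since $h\ge G_{1/\sigma}$, we have $\bar\delta_h(\varepsilon)\le e^{-c\varepsilon^2}$ for large $\varepsilon$. The loss at output $y$ is at least $\log p+y/\sigma-1/(2\sigma^2)$, so $\delta_h(\varepsilon)\ge e^{-C\varepsilon^2}$ for large $\varepsilon$. By inequality (10) in Appendix C,
$$\delta_{h^{\otimes j}}(\varepsilon)\ge\delta_h(\varepsilon/j)^j\ge e^{-C\varepsilon^2/j},$$
which suffices when $j\ge C/c$. For $p<1$ the loss of $h^{-1}$ is bounded above, and for $p=1$ the function $h$ is symmetric. So the condition also holds for $h^{-1}$.

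Theorem 2 therefore applies to any two training schedules built from a fixed finite list of pairs $(p,\sigma)$. If their Rényi curves are ordered, then their trade-off functions are ordered after a number of extra steps that depends only on the list.

Theorem 4 applies, for example, to $f=h_{0.02,1}$ and $h=h_{0.01,1}$. The ratio $R_f/R_h$ tends to $1$ at $+\infty$ and to $\log0.98/\log0.99<2.02$ at $-\infty$. At $\lambda=2$ it exceeds $3.9$, because $K_{h_{p,1}}(2)=\log(1+p^2(e-1))$.

## A Proof of Lemma 1

The quantities $r_F$, $w_F$ and $V_F$ are additive, so it suffices to treat one step $f$. In Setting II the lemma follows by compactness. There are finitely many steps, and for each of them $M_f$, $r_f$ and $w_f$ are continuous and positive on $\mathbb R$.

In Setting I we have $|X|\le1$. The identities $M_f(\pm\beta)=1$ give $\int\cosh(\beta X)\,d\nu_f=1$ and $\int S(X)\,d\nu_f=0$. In particular, the mass of $\nu_f$ lies in $[1/\cosh\beta,1]$. Put $s_f=\int X^2d\nu_f$.

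The function $\psi_\zeta(x)=\int_0^xe^{\zeta y}S(x-y)\,dy$ satisfies
$$e^{\zeta x}-\cosh\beta x-\zeta S(x)=(\zeta^2-\beta^2)\psi_\zeta(x).$$
Indeed, both sides solve $\Phi''-\beta^2\Phi=(\zeta^2-\beta^2)e^{\zeta x}$ with zero initial data. Consequently,
$$r_f(\zeta)=\frac{\log M_f(\zeta)}{M_f(\zeta)-1}\int\psi_\zeta(X)\,d\nu_f .$$
For $|\operatorname{Re}\zeta|\le\tau+1$ we have $c\le M_f(\operatorname{Re}\zeta)\le C$ and $|M_f'(\zeta)|\le C$. So for small $\eta_0$, the function $M_f$ maps $\Omega$ into a fixed compact subset of the right half-plane. The first factor above is then analytic and bounded on $\Omega$, and it is at least $c$ on the real segment. For $|x|\le1$ we have $|\psi_\zeta(x)|\le Cx^2$ on $\Omega$, and $\psi_t(x)\ge cx^2$ for real $|t|\le\tau$. Hence $|r_f|\le Cs_f$ on $\Omega$, $r_f(t)\ge cs_f$, and $V_f\asymp s_f$.

For $y\in[-1,1]$,
$$s_f\le\int S(X)^2d\nu_f\le\int\bigl(S(X)-S(y)\bigr)^2d\nu_f\le\cosh^2\!\beta\int(X-y)^2d\nu_f .$$
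The density of $\mathbb P_t$ with respect to $\nu_f$ lies between $e^{-2|t|}$ and $Ce^{2|t|}$. Also $w_f(t)\ge k_f''(t)/2$, since $|X-X'|\le2$. Taking $y=\mathbb E_tX$, we obtain, for all real $t$,
$$w_f(t)\ge ce^{-2|t|}V_f,\qquad k_f''(t)\le Ce^{2|t|}V_f. \tag{9}$$
This completes the proof. ∎

## B Proof of Lemma 2

We follow the argument behind Esseen's concentration inequality [Ess68]. Let $\Pi$ be the sum of the laws of $X_i-X_i'$, and let $w=w_F(t)$. We may assume $w\ge1$. Applying $a\le e^{-(1-a^2)/2}$ to the modulus of each factor gives
$$|\varphi_{F,t}(y)|^{1/2}\le\chi(y):=\exp\Bigl(-\tfrac14\int(1-\cos ys)\,\Pi(ds)\Bigr).$$
The function $\chi$ is the characteristic function of a compound Poisson law. The triangle function $(1-|y|)_+$ has a nonnegative Fourier transform. So the integral of $\chi$ against any translate of the triangle is at most its integral against the triangle itself. Thus $\int_a^{a+1}\chi\le2\int_{-1}^1\chi$.

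Apply Jensen's inequality with the probability measure $\min(s^2,1)\Pi(ds)/w$. It gives
$$\int_{-1}^1\chi\le\sup_{s\ne0}\int_{-1}^1\exp\Bigl(-\frac{w(1-\cos ys)}{4\min(s^2,1)}\Bigr)dy .$$
For $|s|\le1$ the integrand is at most $e^{-wy^2/12}$. For $|s|>1$ the range of integration meets $O(|s|)$ periods, and each contributes $O(1/(|s|\sqrt w))$. In both cases the integral is $O(w^{-1/2})$. ∎

## C Proof of Lemma 3

The lower bound uses exponential tilting, as in [BR60], with the loss controlled uniformly over all large tilts.

Part 1 holds for large $t_\circ$, because $\ell(t)\ge k_u(t)=\log\frac{\sinh t}t-\log\frac{\sinh\beta}\beta$.

We need the following **window bound**. Let $Y$ be a sum of independent variables $Y_i$ with $\mathbb E|Y_i-\mathbb EY_i|^3\le2W\operatorname{Var}Y_i$. Then
$$\mathbb P(|Y-\mathbb EY|\le10W)\ge c\,(1+\operatorname{Var}Y/W^2)^{-1/2}.$$
To prove it, scale to $W=1$ and let $v=\operatorname{Var}Y$. For $v\le25$, use Chebyshev's inequality. For $v>25$, a normal variable of variance $v$ gives the window probability at least $4.7/\sqrt v$. The Berry–Esseen theorem for independent summands holds with constant below $1$ [She10], so the error is at most $4/\sqrt v$.

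**Setting I.** By Appendix A, $k_f(t)\le M_f(t)-1\le Ct^2e^tV_f$. Together with (9) and $t\le2\ell(t)$, this proves part 2.

For part 3, take $x=k_H'(t)-11$. Then
$$D_H(x)\ge e^{k_H(t)-tx-21t}\,\mathbb P_t\bigl(|X-k_H'(t)|\le10\bigr).$$
Apply the window bound with $W=1$, and bound the variance by (9).

**Setting II.** Write $\ell=\ell(t)$. For each step $f$, the measure $\nu_f$ charges two bounded intervals at positive distance from each other. Hence $w_f(t)\ge ce^{-Ct-2k_f(t)}$. Since $k_f(t)\le C\ell$ and $t\le2\ell$, this proves part 2. It also gives $k_f''(t)\ge e^{-C_0\ell}$ for a constant $C_0$.

For part 3, recall that $b=1$. We have $S(y+y')\ge S(y)S(y')$ for $y,y'\ge0$, and therefore
$$D_{f\otimes f'}(y+y')\ge D_f(y)D_{f'}(y')\qquad\text{for all real }y,y'. \tag{10}$$
The same inequality then holds with $\delta$ in place of $D$.

Fix $h\in\mathcal H$, and let $I(y)=\sup_{s\in\mathbb R}\{sy-k_h(s)\}$. We claim that for some $j$, which we take common to all $h\in\mathcal H$,
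$$D_{h^{\otimes j}}(y)\ge ce^{-I(y)}\qquad\text{for all }y\in\mathbb R. \tag{11}$$
For $y$ above some $y_0$, this follows from Definition 1. Enlarge $j$ so that $\delta_{h^{\otimes j}}(y_0)>0$. For $y\le y_0$, the claim then follows from the monotonicity of $\delta$ and from $I(y)\ge y/2$.

The rate function of the tilted law of $h$ is $I_t(y)=I(y)-ty+k_h(t)$. It is convex and nonnegative, and it vanishes at $y_t=k_h'(t)$. Put $a_0=2j+C_0+1$. The set $\mathcal I_h(t)=\{I_t\le a_0\ell\}$ is a compact interval of some length $W_h>0$. Its endpoints are continuous in $t$, because the convex function $I_t$ changes only by a continuously varying affine function and the level is strictly above its minimum.

By (11),
$$e^{jk_h(t)}\ge\frac{M_h(t)^j}{t^2-1/4}=\int e^{ty}D_{h^{\otimes j}}(y)\,dy\ge c\int e^{-I_t(y)}dy .$$
So the interval $\{I_t\le1\}$ has length at most $Ce^{j\ell}$. Convexity gives $W_h\le Ca_0\ell e^{j\ell}$.

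Chernoff's inequality and convexity also give $\mathbb P_t(|X-y_t|>sW_h)\le2e^{-sa_0\ell}$ for $s\ge1$. For large $t_\circ$, the choice of $a_0$ now yields
$$\mathbb E_t|X-y_t|^3\le W_hk_h''(t)+CW_h^3e^{-a_0\ell}\le2W_hk_h''(t).$$
By Lyapunov's inequality, this also gives $k_h''(t)\le4W_h^2$.

Let $\mathcal I(t)=\sum_{h\in\mathcal H}\mathcal I_h(t)$, an interval of length $W=\sum_hW_h$. Let $z(t)$ be $20$ times its midpoint, and let $Z_0=h_*^{\otimes20j}$. By (10) and (11), we have $D_{h_*^{\otimes j}}(y)\ge e^{-ty-C\ell}$ on $\mathcal I(t)$. Applying (10) again,
$$D_{Z_0}(y)\ge e^{-ty-C\ell}\qquad\text{whenever }|y-z(t)|\le10W.$$
For $x=k_H'(t)+z(t)$, it follows that
$$D_{H\otimes Z_0}(x)=\int D_{Z_0}(x-X)\,d\nu_H\ge e^{k_H(t)-tx-C\ell}\,\mathbb P_t\bigl(|X-k_H'(t)|\le10W\bigr).$$
The composition $H$ has at most $CV_H$ factors, and each has tilted variance at most $4W^2$. By the window bound, the last probability is at least $c(1+V_H)^{-1/2}$. This proves part 3. ∎
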